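# Convex Hull Membership in High Dimensions: Simple and Near-Optimal Sampling Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In the convex hull membership (CHM) problem, a learner samples from $K$ unknown distributions and must decide whether a given point is a convex combination of their means. Its sample complexity has been characterized in dimension one. We determine the minimax complexity of the approximate problem in every dimension $d$, up to a factor $O(\log K)$. If the point is at distance $\rho$ from the hull, then estimating $\rho$ and finding the closest mixture, to accuracy $\epsilon$ and with confidence $1-\delta$, takes on the order of

$$\frac{K\log(1/\delta)}{\epsilon^2}+\frac{\sqrt{Kd\log(1/\delta)}}{\epsilon(\rho+\epsilon)}$$

samples. Existing methods need a number of samples linear in $d$. Our algorithm, DSHull, runs in polynomial time and builds on the double-sampling weight update from stochastic multi-objective optimization. We also study exact membership when the point is at distance at least $\gamma$ from the boundary of the hull. Over all dimensions, the worst-case coefficient of $\log(1/\delta)$ as $\delta\to0$ is $\Theta(K/\gamma^2)$ for exterior points and $\Theta(\sqrt K/\gamma^2)$ for interior points. In dimension one, the interior coefficient does not grow with $K$.

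## 1 Introduction

Can a target be matched by mixing several sources that are available only through samples? The question arises in representative data collection (Niss et al., 2022), in combining generative models (Rezaei et al., 2025), and in checking Pareto stationarity from stochastic gradients. We model each source as an arm with unknown mean $\mu_i\in\mathbb R^m$ and place the target at the origin. The quantity of interest is

$$\rho:=\min_{w\in\mathcal W}\|Mw\|,\qquad M=(\mu_1,\dots,\mu_K),\tag{1}$$

where $\mathcal W$ is the probability simplex. The learner chooses arms adaptively and pays for each sample. In this section the noise is standard Gaussian and $m=d$.

For $d=1$, the problem is well understood. With positive means it is best-arm identification, which takes $\Theta(K\epsilon^{-2}\log(1/\delta))$ samples (Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004). Qiao and Tewari (2023) characterize the asymptotic complexity of deciding whether $\rho=0$. They also discuss higher dimensions, but their complete characterization is one-dimensional.

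For large $d$, estimating every mean costs $Kd/\epsilon^2$ samples. Stochastic primal–dual methods reduce this to $\widetilde O((K+d)/\epsilon^2)$, the best bound of which we are aware. Yet the norm of a single mean can be estimated from $O(\sqrt d/\epsilon^2)$ samples. It is unclear whether this saving extends to a convex hull, because the learner does not know which mixture to examine and cannot afford to learn a separating direction. We show that it does, and we find the exact price up to $O(\log K)$.

| Method | Dimension | Sample complexity |
|---|---|---|
| Median elimination (positive means) | $1$ | $O(K/\epsilon^2)$ |
| Estimating every mean | any | $\widetilde O(Kd/\epsilon^2)$ |
| Stochastic primal–dual (bounded means) | any | $\widetilde O((K+d)/\epsilon^2)$ |
| Any fixed allocation (Proposition 2) | $\ge3$ | $\Omega\big(K\sqrt d/(\epsilon(\rho+\epsilon))\big)$ |
| **DSHull (Theorem 1)** | any | $\widetilde O\big(K/\epsilon^2+\sqrt{Kd}/(\epsilon(\rho+\epsilon))\big)$ |
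| **Any algorithm (Theorem 2)** | any | $\Omega\big(K/\epsilon^2+\sqrt{Kd}/(\epsilon(\rho+\epsilon))\big)$ |

*Table 1: Samples needed to solve (1) to accuracy $\epsilon$ at constant confidence. The primal–dual entry specializes the general results cited in Section 2.*

### 1.1 Our Contributions

**An algorithm that is sublinear in the dimension.** DSHull optimizes mixture weights using a Gram matrix formed from two independent samples. It caps each weight according to the data available for that arm, and it doubles the data of arms that repeatedly appear useful. No bound on the individual means is needed.

**Matching lower bounds.** The sample complexity is optimal jointly in $K,d,\epsilon,\rho$ and $\delta$, up to $O(\log K)$. Fixed allocations need $K\sqrt d$ in place of $\sqrt{Kd}$. The same is true of estimating the distance to the nearest single mean, so the hull is easier than its vertices.

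**Exact membership.** We determine the worst-case coefficient of $\log(1/\delta)$ on both sides of the boundary, up to constants, as a function of $K$. The interior case rests on a sharp inequality for polytopes that contain a ball.

## 2 Related Works

**Pure exploration.** Kaufmann et al. (2018) test whether the lowest of $K$ scalar means lies below a threshold. Niss et al. (2022) study hull feasibility for Bernoulli and multinomial sources. The closest work is that of Qiao and Tewari (2023), who give an asymptotically optimal CHM algorithm for $d=1$. The method of Garivier and Kaufmann (2016) expresses asymptotic complexity as a max–min program. This leaves the size of the program's value to be determined, and it does not describe fixed $\delta$. Our $\sqrt{Kd}$ term, for example, is of lower order as $\delta\to0$.

**Learning from several sources.** Problem (1) is the game $\min_w\max_{\|\theta\|\le1}\langle\theta,Mw\rangle$. Stochastic primal–dual methods solve such games at a cost that adds the complexities of the two players (Nemirovski et al., 2009; Clarkson et al., 2012; Haghtalab et al., 2022). The $\theta$ player contributes $d/\epsilon^2$. Rezaei et al. (2025) study regret for mixtures of generative models. Blanchard et al. (2024) aggregate high-dimensional means from samples of fixed sizes.

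**High-dimensional testing.** The $\sqrt d$ rate for one mean is classical (Ingster and Suslina, 2003). Aliakbarpour et al. (2019) use an unbiased quadratic statistic to test mixtures of two discrete distributions. Gerber and Polyanskiy (2022) establish a trade-off between reference samples and test samples. Our main lower bound combines a trade-off of this kind with the usual hidden-arm construction.

**Origin of the techniques.** Our starting point is SDMGrad of Xiao, Ban and Ji (2023). It finds a combination of task gradients by projected updates on the weights, using two independent samples to make each update unbiased. Chen et al. (2023) used double sampling concurrently. We also use reduced convex hulls (Bennett and Bredensteiner, 2000), the doubling of violated constraints (Clarkson, 1995), and holdout reuse through threshold tests (Dwork et al., 2015; Blum and Hardt, 2015).

## 3 Preliminaries

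### 3.1 Distance and Separation

If $\rho>r$, some hyperplane separates all the means from the ball of radius $r$. Conversely, suppose $\|Mw^*\|\le r$. An affine function $\phi$ that is positive on this ball satisfies $\sum_iw_i^*\phi(\mu_i)>0$. Large values of $\phi(\mu_i)$ therefore point to arms that may belong to a good mixture.

### 3.2 Double Sampling

Let $\widehat M$ contain the empirical means of $n_i$ samples from each arm $i$. Under standard Gaussian noise, $\|\widehat Mw\|^2$ has bias $d\sum_iw_i^2/n_i$. With an independent copy $\widehat M'$, the matrix

$$\widehat G=\widehat M'^{\top}\widehat M$$

is unbiased for $M^\top M$, whatever the noise covariances are. SDMGrad draws such an estimate afresh at every step. We instead reuse the two samples across steps, so that every pair of observations contributes.

## 4 Our Method

We first restrict the mixtures under consideration. We then give a procedure that decides between $\rho\le r$ and $\rho>r+\eta$, and finally remove the need to specify $r$.

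### 4.1 Capped Mixtures

A mixture cannot be evaluated accurately if it puts a large weight on a rarely sampled arm. We therefore use caps $c_i$ proportional to $n_i$ and work on $\mathcal W_c=\{w\in\mathcal W:w\le c\}$. Starting from $w_1=c/\sum_ic_i$, we iterate

$$w_{s+1}=\Pi_{\mathcal W_c}\big(w_s-\beta\widehat Gw_s\big),\qquad s=1,\dots,S.\tag{2}$$

The matrix $\widehat G$ need not be symmetric or positive semidefinite. Nevertheless, (2) is online gradient descent with loss vectors $\widehat Gw_s$. For a tolerance $\tau>0$, set $g=1+\|\widehat G\|_{\rm op}$, $S=\lceil(300g/\tau)^2\rceil$ and $\beta=\sqrt2/(g\sqrt S)$. The average regret is at most $g\sqrt{2/S}$ (Zinkevich, 2003). Hence the average iterate $\bar w=S^{-1}\sum_{s\le S}w_s$ satisfies

$$\frac1S\sum_{s=1}^Sw_s^\top\widehat Gw_s-\frac{\tau}{200}\le\min_{v\in\mathcal W_c}v^\top\widehat G\bar w=\max_{\xi\in\mathbb R}\Big\{\xi-\sum_ic_i\big(\xi-(\widehat G\bar w)_i\big)_+\Big\}.\tag{3}$$

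The equality is linear programming duality. Either some iterate has a small estimated norm, or (3) gives a hyperplane whose weighted violation by the arms is small.

### 4.2 Proposed DSHull Algorithm

Given $r\ge0$, $\eta\in(0,1]$ and $\delta$, define

$$\tau=\eta(r+\eta),\quad \ell=\ln\frac K\delta,\quad \Lambda=8\lceil\log_2(5K)\rceil,\quad h=\frac{\Lambda}{2K},\quad b=\Big\lceil C_0\Big(\frac{\ell}{\eta^2}+\frac1\tau\sqrt{\frac{d\ell\Lambda}{K}}\Big)\Big\rceil,$$

where $C_0$ is a sufficiently large universal constant.

**Algorithm 1: DSHull$(r,\eta,\delta)$**

Initialize $y_i=0$ for every arm. For $t=1,\dots,2K$:

1. Set the levels $j_i=\lfloor y_i\rfloor$. If $\sum_i2^{j_i}>5K$, return FAR.
2. Extend each of the two training samples of arm $i$ to size $2^{j_i}b$, and form $\widehat M,\widehat M'$ and $\widehat G$.
3. If arm $i$ is at level $j_i$ for the first time, draw a new holdout of $b$ samples from it. Let $\bar X_i$ be the mean of its current holdout.
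4. Run (2) with $c_i=2^{j_i}\Lambda/K$. If $w_s^\top\widehat Gw_s\le r^2+\tau/2$ for some $s\le S$, return $w_s$.
5. Let $f=\widehat M\bar w$, let $\xi$ be the smallest maximizer in (3), and define the score
$$\phi_t(x)=\frac{\xi-\langle f,x\rangle}{\xi-r^2}-\frac1{20}.$$
6. Update $y_i\leftarrow y_i+h\big(\phi_t(\bar X_i)-\tfrac1{10}\big)_+$ for every arm.

If the loop finishes, return FAR.

The denominator in step 5 is positive by (3) and step 4. The vector $f$ may consist mostly of noise, since we need only its inner products with the means. A holdout influences later scores only once its arm changes level, and it is then replaced.

### 4.3 DSHull with an Unknown Distance

Suppose $\rho\le1$. Start with the interval $[a,a+W]=[0,3]$. While $W>\epsilon$, call DSHull with $r=a+W/3$ and $\eta=W/3$. If it returns a mixture, store that mixture. Otherwise set $a\leftarrow r$. In both cases set $W\leftarrow2W/3$.

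The number $J$ of calls depends only on $\epsilon$. Call $k$ uses confidence parameter $\delta2^{-(J-k+1)}$. The output is $\widehat\rho=a$ and the last stored mixture.

## 5 Main Results

### 5.1 Definitions and Assumptions

Throughout, $K\ge2$, $\delta\in(0,1/16]$ and $L=\ln(1/\delta)$. All hidden constants are universal.

**Definition 1.** A pair $(\widehat\rho,w)$ with $w\in\mathcal W$ is *$\epsilon$-accurate* if $|\widehat\rho-\rho|\le\epsilon$ and $\|Mw\|\le\rho+\epsilon$.

**Definition 2.** An exact membership test is *$\delta$-correct* if, on every instance, the probability that it stops with a wrong answer to "is $\rho=0$?" is at most $\delta$.

**Assumption 1.** The arms are independent, and arm $i$ produces i.i.d. samples $X$. There is a positive definite $\Sigma$ with $\|\Sigma\|_{\rm op}\le1$ and $\operatorname{tr}\Sigma^2\le d$ such that

$$\mathbb E\exp\langle x,X-\mu_i\rangle\le\exp(x^\top\Sigma x/2)\quad\text{for all }x\in\mathbb R^m\text{ and all }i.\tag{4}$$

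The learner knows $d$ but need not know $\Sigma$.

Thus $d$ is an effective dimension, and it can be much smaller than $m$. Our lower bounds hold in the *Gaussian model*, where $m=d$ and arm $i$ has law $N(\mu_i,I)$.

### 5.2 Sample Complexity of Approximate Membership

We begin with the guarantee for a single call.

**Proposition 1.** *Under Assumption 1, DSHull$(r,\eta,\delta)$ draws at most $15Kb$ samples. With probability at least $1-\delta$, it either returns $w\in\mathcal W$ with $\|Mw\|\le r+\eta$, or it returns FAR and $\rho>r$.*

Taking $r=0$ distinguishes membership from distance greater than $\eta$. The search of Section 4.3 gives the general result.

**Theorem 1 (Upper bound).** *Suppose Assumption 1 holds, $\rho\le1$ and $\epsilon\in(0,1]$. With probability at least $1-\delta$, the procedure of Section 4.3 returns an $\epsilon$-accurate pair and uses*

$$O\Big(\frac{K\ln(K/\delta)}{\epsilon^2}+\frac{\sqrt{Kd\,\ln K\,\ln(K/\delta)}}{\epsilon(\rho+\epsilon)}\Big)$$

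*samples.*

The running time is polynomial in $m$, the number of samples and the largest sample norm. The next theorem shows that estimating the distance and finding the mixture each require nearly this many samples.

**Theorem 2 (Lower bound).** *In the Gaussian model, fix $d\ge1$, $r\ge0$, $\epsilon>0$ and one of the following tasks:*

1. *decide whether $\rho=r$ or $\rho=r+\epsilon$;*
2. *return $w\in\mathcal W$ with $\|Mw\|\le\rho+\epsilon/3$.*

*Suppose that, on every instance with $\rho\in\{r,r+\epsilon\}$, an algorithm completes the task within $N$ samples with probability at least $1-\delta$. Then*

$$N=\Omega\Big(\frac{KL}{\epsilon^2}+\frac{\sqrt{KdL}}{\epsilon(r+\epsilon)}\Big).$$

The two bounds differ by a factor $O(\log K)$, with no gap in $d,\epsilon,\rho$ or $\delta$. The rate $\sqrt{Kd}$ depends on both adaptive sampling and convexity.

**Proposition 2.** *In the Gaussian model with $d\ge3$, each of the following requires $\Omega\big(K\sqrt{dL}/(\epsilon(r+\epsilon))\big)$ samples at confidence $1-\delta$:*

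1. *deciding between $\rho=r$ and $\rho=r+\epsilon$ with sample sizes fixed in advance;*
2. *deciding between $\min_i\|\mu_i\|\le r$ and $\min_i\|\mu_i\|\ge r+\epsilon$, even with adaptive sampling.*

### 5.3 Sample Complexity of Exact Membership

An exact test must also certify that the origin belongs to the hull. A mixture of small norm does not establish this, so we add a second routine in Appendix D.

**Theorem 3 (Exact membership).** *Under Assumption 1, there is a $\delta$-correct test with the following property. Suppose the origin is at distance at least $\gamma\in(0,1]$ from the boundary of the hull, with $\gamma$ unknown. Put $\ell_\gamma=\ln(K\ln(e/\gamma)/\delta)$. The expected number of samples is*

$$O\Big(\frac{K\ell_\gamma+\sqrt{Kd\,\ell_\gamma\ln K}}{\gamma^2}\Big)\ \text{ outside the hull},\qquad O\Big(\frac{\min\{\sqrt K,m\}\,(\ell_\gamma+K^2)}{\gamma^2}\Big)\ \text{ inside it}.$$

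**Theorem 4 (Lower bounds for exact membership).** *In the Gaussian model, consider any $\delta$-correct test and the instances with boundary distance at least $\gamma$.*

1. *Its worst-case expected sample count outside the hull is $\Omega((KL+\sqrt{KdL})/\gamma^2)$.*
2. *If $2\le d\le K/2$, its worst-case expected sample count inside the hull is $\Omega(\sqrt d\,L/\gamma^2)$.*

As $\delta\to0$, the optimal worst-case coefficient of $L$ is therefore $\Theta(K/\gamma^2)$ outside the hull, in every dimension. Inside the hull, its maximum over dimensions is $\Theta(\sqrt K/\gamma^2)$, as shown by taking $d=\lfloor K/2\rfloor$ for $K\ge4$. In dimension one, two extreme arms suffice and the interior coefficient is $O(1/\gamma^2)$.

## 6 Conclusion

Double sampling, combined with capped weights and adaptive allocation, gives the minimax complexity of approximate convex hull membership up to $O(\log K)$. For exact membership, the results at interior points are less complete. The term independent of $\delta$ is not shown to be optimal, and the interior routine is not shown to be computationally efficient. For $K\gg d$, the interior coefficient is located only between $\sqrt d/\gamma^2$ and $\min\{\sqrt K,d\}/\gamma^2$. All our optimality claims are minimax, and instance-optimal bounds at fixed $\delta$ remain open.

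## References

- M. Aliakbarpour, R. Kumar and R. Rubinfeld. Testing mixtures of discrete distributions. COLT, 2019.
- K. Bennett and E. Bredensteiner. Duality and geometry in SVM classifiers. ICML, 2000.
- G. Blanchard, J.-B. Fermanian and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.
- A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML, 2015.
- L. Chen, H. Fernando, Y. Ying and T. Chen. Three-way trade-off in multi-objective learning: optimization, generalization and conflict-avoidance. NeurIPS, 2023.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.
- K. Clarkson, E. Hazan and D. Woodruff. Sublinear optimization for machine learning. JACM, 2012.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
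- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
- P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126, 2022.
- N. Haghtalab, M. Jordan and E. Zhao. On-demand sampling: learning optimally from multiple distributions. NeurIPS, 2022.
- Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
- E. Kaufmann, W. Koolen and A. Garivier. Sequential test for the lowest mean: from Thompson to Murphy sampling. NeurIPS, 2018.
- S. Mannor and J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. JMLR, 2004.
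- A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optimization, 2009.
- L. Niss, Y. Sun and A. Tewari. Achieving representative data via convex hull feasibility sampling algorithms. UAI, 2022.
- G. Qiao and A. Tewari. An asymptotically optimal algorithm for the convex hull membership problem. arXiv:2302.02033, 2023.
- P. Rezaei, F. Farnia and C. T. Li. Be more diverse than the most diverse: optimal mixtures of generative models via Mixture-UCB bandit algorithms. ICLR, 2025.
- P. Xiao, H. Ban and K. Ji. Direction-oriented multi-objective learning: simple and provable stochastic algorithms. arXiv:2305.18409, 2023.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

# Supplementary Materials

## A Notations for Technical Proofs

Write $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}\le\|x\|$, and $|v|=\sum_iv_i$ for $v\ge0$. A level vector is *admissible* if $\sum_i2^{j_i}\le5K$. For $w\in\mathcal W$, let

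$$D(w)=\|Mw\|^2-r^2,\qquad q(w)=w^\top\widehat Gw-r^2.$$

We regard all data as drawn in advance: two infinite training sequences for each arm, and one holdout for each arm and level. Set $\alpha=C_1\sqrt{\ell/b}$, where $C_1\ge2$ is a universal constant chosen before $C_0$.

## B Detailed Proofs for the Upper Bound

We first prove four auxiliary lemmas.

**Lemma 1.** *Let $Z\in\mathbb R^{m\times K}$ have independent centered columns satisfying (4), and let $u>0$.*

1. *For a fixed unit vector $a$, with probability at least $1-e^{-u}$, $\|Za\|_\Sigma^2\le2d+4u$.*
2. *With probability at least $1-5^Ke^{-u}$, $\|Za\|_\Sigma\le4\sqrt{d+u}\,\|a\|$ for all $a$.*
3. *For a fixed subspace $E$ of dimension at most $K$, with probability at least $1-81^Ke^{-u}$, $|\langle x,Za\rangle|\le\sqrt{8u}\,\|x\|_\Sigma\|a\|$ for all $x\in E$ and all $a$.*

*Proof.* For unit $a$, the vector $Za$ also satisfies (4). With an independent standard Gaussian vector $g$,

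$$\mathbb Ee^{\|Za\|_\Sigma^2/4}=\mathbb Ee^{\langle\Sigma^{1/2}g,Za\rangle/\sqrt2}\le\mathbb Ee^{g^\top\Sigma^2g/4}=\det(I-\Sigma^2/2)^{-1/2}\le e^{d/2}.$$

Markov's inequality proves part 1. Part 2 follows by taking a $1/2$-net of the unit sphere, which has at most $5^K$ points and loses a factor of two.

For part 3, take $1/4$-nets of the unit spheres of $\mathbb R^K$ and $(E,\|\cdot\|_\Sigma)$, each with at most $9^K$ points. For each pair of net points, $\langle x,Za\rangle>\sqrt{2u}$ has probability at most $e^{-u}$. The supremum of the bilinear form is at most twice its maximum over the nets. ∎

**Lemma 2.** *For suitable $C_0$ and $C_1$, we have $\alpha\le\eta/100$. Moreover, with probability at least $1-\delta/2$, the following hold for every admissible level vector, every $w\in\mathcal W_c$, every $0\le v\le c$, and every $x$ in the column span of $M$:*

$$|\langle x,(\widehat M-M)w\rangle|\le\alpha\|x\|,\tag{5}$$

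$$|\langle(\widehat M'-M)v,\widehat Mw\rangle|\le\alpha\sqrt{|v|}\,\|\widehat Mw\|_\Sigma,\tag{6}$$

$$\alpha\|(\widehat M-M)w\|_\Sigma\le\tau/100.\tag{7}$$

*Proof.* Fix an admissible level vector. Put $N_0=bK/\Lambda$, so that the training sizes are $n_i=N_0c_i$. Let $Z=(\widehat M-M)\operatorname{diag}(\sqrt{n_i})$, and define $Z'$ in the same way from $\widehat M'$. For $0\le v\le c$, we have $(\widehat M-M)v=Za$ with

$$\|a\|^2=\sum_iv_i^2/n_i\le|v|/N_0.$$

Set $u=9K+L$. Since $\Lambda=O(\ln K)$, we have $u\Lambda/K=O(\ell)$. Choose $C_1$ so that $8u/N_0\le\alpha^2$.

Part 3 of Lemma 1, applied to $Z$ and the span of $M$, gives (5). Conditionally on $\widehat M$, the same statement applied to $Z'$ and the span of $\widehat M$ gives (6). This is the step that uses double sampling. Part 2 gives

$$\alpha\|(\widehat M-M)w\|_\Sigma\le4\alpha\sqrt{\frac d{N_0}}+\sqrt2\,\alpha^2\le\frac{4C_1}{C_0}\tau+\frac{\sqrt2C_1^2}{C_0}\eta^2.$$

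As $\eta^2\le\tau$, a sufficiently large $C_0$ gives both (7) and $\alpha\le\eta/100$.

An admissible vector satisfies $\sum_i(j_i+1)\le5K$, so there are at most $\binom{5K}{K}\le(5e)^K$ of them. The total failure probability is at most $3(405e)^Ke^{-9K}\delta\le\delta/2$. ∎

**Lemma 3.** *On the event of Lemma 2, any mixture returned in step 4 satisfies $\|Mw\|\le r+\eta$. Any score $\phi$ formed in step 5, at any admissible level vector, has the following properties:*

1. *$\|\nabla\phi\|_\Sigma\le1/(20\alpha)$;*
2. *$\sum_ic_i\,\phi(\mu_i)_+\le2$;*
3. *$\sum_iw_i^*\phi(\mu_i)\ge1/3$ for every $w^*\in\mathcal W$ with $\|Mw^*\|\le r$.*

*Proof.* Let $R=r+\eta$ and $w\in\mathcal W_c$. We have

$$\|Mw\|\le\frac{R^2+\|Mw\|^2}{2R}\le R+\frac{D(w)_+}{2R}.$$

Using $\alpha\le\eta/100$, $\eta\le R$ and (7), we obtain

$$\alpha\|Mw\|\le\frac{\tau+D(w)_+/2}{100},\qquad\alpha\|\widehat Mw\|_\Sigma\le\frac{2\tau+D(w)_+/2}{100}.\tag{8}$$

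Next,

$$q(w)-D(w)=\langle(\widehat M'-M)w,\widehat Mw\rangle+\langle Mw,(\widehat M-M)w\rangle.$$

Thus (5), (6) and (8) imply

$$D(w)\le q(w)+\frac{3\tau+D(w)_+}{100}.\tag{9}$$

If $q(w)\le\tau/2$, then (9) gives $D(w)\le\tau$, and hence $\|Mw\|^2\le r^2+\tau\le R^2$. This proves the claim about step 4.

Now suppose step 5 is reached. Every iterate has $q(w_s)>\tau/2$, so (9) gives $D(w_s)\le1.08\,q(w_s)$. Let $\bar q$ be the average of the $q(w_s)$. Convexity of $D$ gives $D(\bar w)\le1.08\,\bar q$.

Put $\Gamma=\xi-r^2$ and $H=\sum_ic_i(\xi-(\widehat G\bar w)_i)_+\ge0$. By (3), $\Gamma-H\ge\bar q-\tau/200\ge0.99\,\bar q$. Therefore

$$H\le\Gamma,\qquad\tau\le2.1\,\Gamma,\qquad D(\bar w)\le1.1\,\Gamma.$$

Substituting into (8) gives $\alpha\|f\|_\Sigma\le\Gamma/20$, which is property 1.

For $0\le v\le c$, inequality (6) gives

$$\sum_iv_i\phi(\mu_i)\le\frac{H+\langle(\widehat M'-M)v,f\rangle}{\Gamma}-\frac{|v|}{20}\le1+\frac{\sqrt{|v|}-|v|}{20}\le2.$$

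Taking $v_i=c_i\mathbf 1\{\phi(\mu_i)>0\}$ proves property 2.

Finally, (5) gives

$$\langle f,Mw^*\rangle\le\frac{\|M\bar w\|^2+r^2}{2}+\alpha r\le r^2+0.55\,\Gamma+\frac\tau{100}\le r^2+0.58\,\Gamma.$$

Hence $\phi(Mw^*)\ge1-0.58-0.05>1/3$. Property 3 follows because $\phi$ is affine. ∎

**Lemma 4.** *Condition on training sequences for which the event of Lemma 2 holds. With probability at least $1-\delta/2$, every evaluation in step 6 satisfies $|\phi_t(\bar X_i)-\phi_t(\mu_i)|\le1/10$.*

*Proof.* Given the training sequences, the outcome of steps 4 and 5 is a deterministic function of the level vector.

Fix an arm $i$ and a level $j$. Consider a modified run in which $y_i$ is frozen once arm $i$ is at level $j$. This run never uses the holdout indexed by $(i,j)$, so its scores are independent of that holdout.

The two runs have the same level vectors and scores through the last round in which the actual run uses this holdout. Indeed, they are identical until arm $i$ reaches level $j$. While it stays at that level, all other counters receive identical updates, by induction on the round.

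By property 1 of Lemma 3, evaluating a score of the modified run on this holdout gives a sub-Gaussian error with variance proxy at most $1/(400\alpha^2b)$. Its absolute value exceeds $1/10$ with probability at most $2e^{-2\alpha^2b}\le2e^{-8\ell}$.

There are $K$ arms, at most $3K$ usable levels and $2K$ rounds. A union bound gives failure probability at most $12K^3e^{-8\ell}\le\delta/2$. ∎

### B.1 Proof of Proposition 1

Samples are drawn only at admissible level vectors, and levels never decrease. Training therefore uses at most $10Kb$ samples. The holdouts use at most $b\sum_i(j_i+1)\le5Kb$.

Assume the events of Lemmas 2 and 4. A returned mixture is valid by Lemma 3, so it remains to justify FAR. The increment of $y_i$ in round $t$ satisfies

$$h\big(\phi_t(\mu_i)-\tfrac15\big)\le\Delta y_i\le h\,\phi_t(\mu_i)_+\le\frac{2h}{c_i}\le1.\tag{10}$$

We have $2^z\le1+z$ on $[0,1]$, and $2^{y_i}\le2^{j_i+1}=c_i/h$. Consequently, each round increases $\sum_i2^{y_i}$ by at most

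$$\sum_i\frac{c_i}{h}\cdot h\,\phi_t(\mu_i)_+\le2.$$

This sum starts at $K$, so it never exceeds $5K$. In particular, step 1 never returns FAR, and $y_i\le\log_2(5K)$ throughout.

Suppose that the loop finishes and $\|Mw^*\|\le r$ for some $w^*\in\mathcal W$. Property 3 of Lemma 3 and (10) give

$$\sum_iw_i^*y_i\ge2Kh\Big(\frac13-\frac15\Big)=\frac{2\Lambda}{15}>\log_2(5K).$$

This is a contradiction, so FAR implies $\rho>r$. ∎

### B.2 Proof of Theorem 1

With probability at least $1-\delta$, all calls are correct. The first call has $r=1\ge\rho$, so it returns a mixture. From then on, induction gives

$$a\le\rho\le\|Mw\|\le a+W$$

for the stored mixture $w$. The output is therefore $\epsilon$-accurate.

At every call, $W>\epsilon$ and $a+W\ge\rho$. Hence $r+\eta=a+2W/3\ge(\rho+\epsilon)/3$. Call $J-n$ has $\eta\ge(\epsilon/3)(3/2)^n$ and confidence parameter $\delta2^{-(n+1)}$. By Proposition 1, the total cost is at most a constant times

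$$\sum_{n\ge0}\Big[\Big(\frac49\Big)^n\frac{K(\ell+n+1)}{\epsilon^2}+\Big(\frac23\Big)^n\frac{\sqrt{Kd(\ell+n+1)\ln K}}{\epsilon(\rho+\epsilon)}\Big],$$

where $\ell=\ln(K/\delta)$. Summing the series proves the theorem. ∎

## C Detailed Proofs for the Lower Bounds

We use the following consequence of data processing. For any event $E$,

$$\mathrm{KL}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2.\tag{11}$$

Since $L\ge4\ln2$, the conditions $P(E)\ge5/16$ and $Q(E)\le\delta$ imply $\mathrm{KL}(P\|Q)\ge L/16$.

**Lemma 5.** *Let $Q_u=\frac12N(u,I)+\frac12N(-u,I)$ and $a=\max\{\|u\|,\|v\|\}$. Then*

$$\mathrm{KL}(Q_u\|Q_v)\le5\min\{1,a^2\}\,\|u-v\|^2.$$

*Proof.* Joint convexity of KL gives the bound $\|u-v\|^2/2$, which suffices when $a\ge1$.

Let $a\le1$. The density of $Q_v$ relative to $N(0,I)$ is $p_v(x)=e^{-\|v\|^2/2}\cosh\langle v,x\rangle\ge e^{-1/2}$. Under $N(0,I)$, we have $\mathbb E[p_up_v]=\cosh\langle u,v\rangle$. Bounding KL by $\chi^2$ gives

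$$\mathrm{KL}(Q_u\|Q_v)\le\sqrt e\,\mathbb E(p_u-p_v)^2=\sqrt e\sum_{k=2,4,\dots}\frac{\|u^{\otimes k}-v^{\otimes k}\|^2}{k!}.$$

For $k\ge2$, $\|u^{\otimes k}-v^{\otimes k}\|\le ka^{k-1}\|u-v\|\le ka\|u-v\|$. The claim follows from $\sum_{k\text{ even}}k^2/k!=e$ and $e^{3/2}<5$. ∎

### C.1 Proof of Theorem 2

Let $R=r+\epsilon$, and draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$. Under $P_0$, every arm has mean $R\theta$, so $\rho=R$. Under $P_i$, arm $i$ instead has mean $r\theta$, so $\rho=r$. In the latter case $\|Mw\|=r+\epsilon(1-w_i)$, and task 2 requires $w_i\ge2/3$.

Put $n=\lfloor8N/K\rfloor\le4N$. Let $E_i$ be the event that all of the following occur:

- the algorithm stops within $N$ samples;
- it draws at most $n$ samples from arm $i$;
- it reports $\rho=R$ in task 1, or returns $w_i<2/3$ in task 2.

Correctness gives $P_i(E_i)\le\delta$. In a run of at most $N$ samples, at most $K/8$ arms receive more than $n$ samples. At most one arm can have weight at least $2/3$. Thus

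$$\frac1K\sum_iP_0(E_i)\ge\frac{15}{16}-\frac18-\frac12=\frac5{16}.$$

Fix $i$ with $P_0(E_i)\ge5/16$. Given $\theta$, all other arms have the same law. Hence $E_i$ can be simulated from $N$ samples of $N(R\theta,I)$ and $n$ samples of arm $i$.

The $d$ coordinates of this data set are independent. Each has law $Q_u$ under $P_0$ and $Q_v$ under $P_i$, where

$$\|u-v\|^2=\frac{n\epsilon^2}{d},\qquad\|v\|^2\le\|u\|^2\le\frac{5NR^2}{d}.$$

Inequality (11) and Lemma 5 now give

$$\frac L{16}\le\frac{40N\epsilon^2}{K}\min\Big\{1,\frac{5NR^2}{d}\Big\}.$$

Therefore $N\ge KL/(640\epsilon^2)$ and $N^2\ge KdL/(3200\epsilon^2R^2)$. ∎

### C.2 Proof of Proposition 2

Let $N$ be the budget, $R=r+\epsilon$ and $\sigma^2=2(R^2-r^2)\le4\epsilon R$. Let $\theta_1,\dots,\theta_K$ be independent uniform sign vectors on coordinates $3,\dots,d$, scaled to unit length.

For part 1, choose an arm $i$ that receives $n\le N/K$ samples. Give every other arm mean $re_1+\sigma e_2$. If $\mu_i=re_1+\sigma\theta_i$, then $\rho^2=r^2+\sigma^2/2=R^2$. If $\mu_i=re_1$, then $\rho=r$.

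For part 2, first give every arm $k$ mean $re_1+\sigma\theta_k$, so that all norms are at least $R$. Choose $i$ and truncate at $n=\lfloor8N/K\rfloor$ as in Section C.1. The alternative replaces $\mu_i$ by $re_1$.

In both parts, the other arms' sample sequences have the same law under the two hypotheses and are independent of arm $i$. Inequality (11) and Lemma 5 with $v=0$ give $L/16\le5n^2\sigma^4/(d-2)$. Both claims follow. ∎

## D Exact Membership

For an allocation $\omega\in\mathcal W$, define

$$\Phi_\omega(M)=\min_{\|\theta\|=1}\Big(\sum_i\omega_i\langle\theta,\mu_i\rangle_+^2\Big)^{1/2}.$$

This measures how strongly the allocation refutes every candidate separating direction. Let $A=\min\{\sqrt K,m\}$. The next lemma is proved by a one-sided version of Maurey's empirical method.

**Lemma 6.** *If the hull contains the ball of radius $\gamma$ about the origin, then $\max_\omega\Phi_\omega(M)^2\ge\gamma^2/(512A)$.*

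*Proof.* Put $s=\max_\omega\Phi_\omega(M)^2$. Each of the $2m$ points $\pm\gamma e_j$ is a mixture of the means. Averaging their weight vectors and applying Jensen's inequality gives $s\ge\gamma^2/(2m)$. It remains to prove $s\ge\gamma^2/(512\sqrt K)$.

By the minimax theorem, there is a random unit vector $\theta$ with $\mathbb E\langle\theta,\mu_i\rangle_+^2\le s$ for every $i$. Let $B^2=2Ks$. Condition on $\sum_i\langle\theta,\mu_i\rangle_+^2\le B^2$, which has probability at least $1/2$. Under the conditional law, the variables $Y_i=\langle\theta,\mu_i\rangle_+/B$ satisfy

$$0\le Y_i\le1,\qquad\mathbb EY_i^2\le1/K,\qquad\mathbb EY_i\le1/\sqrt K.$$

Draw $k=\lceil\sqrt K\rceil\le2\sqrt K$ independent vectors $\theta_1,\dots,\theta_k$ from this law, with corresponding variables $Y_{ij}$. Set $\lambda=1+\frac12\ln K$. Since $e^{\lambda y}\le1+\lambda y+e^\lambda y^2$ on $[0,1]$,

$$\mathbb E\exp\Big(\lambda\sum_jY_{ij}\Big)\le\exp(2\lambda+2e).$$

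It follows that

$$\mathbb E\max_i\sum_jY_{ij}\le\frac{\ln K+2\lambda+2e}{\lambda}\le8.$$

Fix a realization for which this maximum is at most $8$. The sum of a uniformly random subset of the $\theta_j$ has expected squared norm at least $k/4$. Hence some subset sum $x$ has $\|x\|\ge\sqrt k/2$. Because the hull contains the ball,

$$\gamma\sqrt k/2\le\gamma\|x\|\le\max_i\langle x,\mu_i\rangle\le8B.$$

Squaring gives $s\ge\gamma^2k/(512K)\ge\gamma^2/(512\sqrt K)$. ∎

### D.1 Proof of Theorem 3

Run the following two routines on separate data, alternating their draws, and stop when either answers. Both proceed in phases $k=1,2,\dots$, using fresh samples and $\delta_k=\delta/(2k^2)$. Note that $\sum_k\delta_k\le\delta$.

**Exterior routine.** In phase $k$, call DSHull$(0,2^{-k},\delta_k)$. Answer "outside" if it returns FAR.

By Proposition 1, this routine answers wrongly with probability at most $\delta$. If $\rho\ge\gamma>2^{-k}$, phase $k$ answers with probability at least $31/32$.

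**Interior routine.** Put $\zeta_k=2^{-k}/(92\sqrt A)$, and let $C$ be a large universal constant. In phase $k$:

1. Estimate each mean from $\lceil CK/\zeta_k^2\rceil$ samples, obtaining $\widetilde M$. Choose $\omega$ to maximize $\Phi_\omega(\widetilde M)$.
2. Set $N=C(K+\ln(1/\delta_k))/\zeta_k^2$. Draw $n_i=1+\lfloor N\omega_i\rfloor$ fresh samples from arm $i$, with mean $\widehat\mu_i$.
3. Answer "inside" if
$$\Psi^2:=\min_{\|\theta\|=1}\sum_in_i\langle\theta,\widehat\mu_i\rangle_+^2>2K+4\ln(1/\delta_k).$$

Condition on step 1, and let $Z$ have columns $\sqrt{n_i}(\widehat\mu_i-\mu_i)$. If the origin is outside the hull, there is a fixed unit vector $\theta_0$ with $\langle\theta_0,\mu_i\rangle\le0$ for all $i$. Then $\Psi\le\|Z^\top\theta_0\|$. The vector $Z^\top\theta_0$ satisfies (4) with $\Sigma=I_K$, so the calculation for part 1 of Lemma 1 bounds the probability of answering by $\delta_k$. On any instance only one routine can answer wrongly, so the combined test is $\delta$-correct.

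Now suppose the hull contains the ball of radius $\gamma>2^{-k}$. Then $m<K$, and Lemma 6 gives $\max_\omega\Phi_\omega(M)\ge4\zeta_k$. Apply part 3 of Lemma 1 with $E=\mathbb R^m$ to each of the two samples. For large $C$, with probability at least $31/32$,

$$\max_i\|\widetilde\mu_i-\mu_i\|\le\zeta_k,\qquad\|Z\|_{\rm op}\le C'\sqrt K,$$

where $C'$ is universal and does not depend on $C$.

For every allocation, $\Phi_\omega(M)$ and $\Phi_\omega(\widetilde M)$ differ by at most $\max_i\|\widetilde\mu_i-\mu_i\|$. The chosen allocation therefore has $\Phi_\omega(M)\ge2\zeta_k$. Consequently,

$$\Psi\ge2\zeta_k\sqrt N-C'\sqrt K,$$

and the routine answers if $C$ is large enough. The phase costs $O\big(4^kA(K^2+\ln(1/\delta_k))\big)$ samples.

**Expected cost.** Let $k_0=O(\ln(e/\gamma))$ be the first index with $2^{-k_0}<\gamma$. For the routine corresponding to the true answer, the phases up to $k_0$ cost at most the bound in the theorem. Phase $k_0+j$ costs $O(4^j(1+j))$ times that bound and is reached with probability at most $32^{-j}$. The resulting series converges. Alternating the routines costs a further factor of two. ∎

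### D.2 Proof of Theorem 4

**Exterior points.** Let $T$ be the worst-case expected cost, which we may assume finite. Repeat Section C.1 for task 1 with $r=0$, $\epsilon=\gamma$ and $N=\lfloor8T\rfloor$. By Markov's inequality, the average of $P_0(E_i)$ is at least $1-\frac18-\delta-\frac18\ge\frac5{16}$. Correctness gives $P_i(E_i)\le\delta$. The rest of the argument is unchanged.

**Interior points.** Let $p=d-1$ and $B=p^{1/4}$, and index the coordinates by $0,\dots,p$. Consider the $2d$ vectors

$$e_0,\qquad Be_j\ \ (1\le j\le p),\qquad-p\,e_j\ \ (1\le j\le p),\qquad\sum_{j=1}^pe_j-Be_0.$$

Add $K-2d$ copies of the zero vector. The means are these $K$ vectors multiplied by $3\gamma$.

We first show that the hull contains the ball of radius $\gamma$. Suppose $x$ has inner product at most $1$ with every unscaled vector. Then

$$x_0\le1,\qquad-\frac1p\le x_j\le\frac1B\ \ (j\ge1),\qquad\sum_{j\ge1}x_j\le Bx_0+1.$$

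The negative parts of $x_1,\dots,x_p$ sum to at most $1$. Hence $\sum_{j\ge1}|x_j|\le B+3\le4B$ and $x_0\ge-2$. Since $|x_j|\le1/B$ for $j\ge1$, we obtain $\|x\|^2\le4+4<9$. Every unit vector therefore has inner product greater than $1/3$ with some unscaled vector, which proves the inclusion.

Let $T$ be the expected cost on this instance, which we may again assume finite. Choose $j\ge1$ such that the arm with mean $3\gamma Be_j$ is sampled at most $T/p$ times in expectation. Form an alternative by making two replacements before scaling:

$$Be_j\mapsto0,\qquad e_0\mapsto e_0-e_j/B.$$

Every mean now has nonpositive inner product with $\theta=e_j+e_0/B$. Subtracting $\iota\theta$ from all the means, for any $\iota>0$, puts the origin outside the hull.

We use the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). Let $T_i$ be the number of draws from arm $i$, and let $E$ be an event determined at the stopping time. The inequality states that $\sum_i\mathbb E[T_i]\,\|\mu_i-\mu_i'\|^2/2$ is at least the binary KL divergence between the probabilities of $E$ under $\mu$ and $\mu'$.

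Take $E$ to be the answer "inside". By (11), this divergence is at least $(1-\delta)L-\ln2\ge L/2$. Letting $\iota\to0$ gives

$$\frac L2\le\frac{9\gamma^2}{2}\Big(\frac{T}{B^2}+\frac{TB^2}{p}\Big)=\frac{9\gamma^2T}{\sqrt p}.$$

Thus $T\ge\sqrt{d-1}\,L/(18\gamma^2)$. ∎
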